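# Inferring Phylogenies with Short Edges from Gene Order Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how few inversions an edge of a phylogeny can carry and still be recovered from the gene orders at the leaves. There are $n$ taxa and $N$ genes, and no edge carries more than $N/160$ random inversions.

When $N\ge C\log^3 n$, the answer is $(1+o(1))\log n/\log\log n$. Above this threshold a polynomial time algorithm recovers every tree. Below it no algorithm does.

When every edge carries at least $fN$ inversions, for a fixed small $f$, the number of genes needed is $\Theta(\log n/(f\log(1/f)))$. The previous analysis required order $f^{-2}\log n$. We also find the sharp threshold when the numbers of inversions are Poisson.

## 1 Introduction

A *gene order phylogeny* is an evolutionary tree inferred from the order and orientation of the genes of living species. The genomes change by inversions, each of which reverses a segment. The hardest edges to recover are those on which few inversions occurred.

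Adkins [Adk10, Chapter 4] considered trees whose edges carry between $fN$ and $gN$ random inversions, for constants $0<f<g<0.003$. His main theorem is that $N=O(\log n)$ genes suffice for reconstruction in polynomial time. The proof estimates distances to within a fraction of $f$ by counting common adjacencies, which takes order $f^{-2}\log n$ genes. Equivalently, the shortest edge must carry order $\sqrt{N\log n}$ inversions.

We show that the number of inversions on the shortest edge need not grow with $N$, and we determine how it must grow with $n$. Our upper bound contains Adkins's theorem as a special case.

### 1.1 Our Approach

Each inversion cuts two adjacencies, so the inversions in a part of the tree form a sparse random graph. We compare genomes by a distance that is exactly additive unless this graph has cycles. We learn an ancestor by merging three nearby genomes. A merge removes the errors of its inputs unless they meet each other or a cycle, so ancestors at any depth have only $O(\log n)$ wrong adjacencies.

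This is still more than the length of the shortest edge. However, the errors fall in random places, and they cancel in the four-point method. To keep them random we must limit the algorithm's freedom to choose its inputs after seeing the data. We do this by charging a random toll for each choice.

The lower bound comes from parallel evolution. Two long edges contain $k$ inversions with the same cuts with probability about $1/k!$, and these imitate a short edge of a different tree.

## 2 Definitions and Notation

A *genome* is a signed circular order of $N$ genes. Each gene has two ends. We identify a genome with its set of *adjacencies*, a perfect matching on the $2N$ ends.

A *switch*, or double cut and join, replaces two edges of a perfect matching by two other edges on the same four ends. For each pair of adjacencies of a genome, exactly one of the two switches yields a genome. This switch is an *inversion*. A *random inversion* chooses the pair uniformly.

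The model tree $T$ is an unrooted binary tree with $n$ leaves. Each edge has a positive integer length of at most
$$K=N/160 .$$
Genomes evolve away from an arbitrary root, and an edge of length $t$ applies $t$ independent random inversions. The root may lie inside an edge. Since $2\cdot0.003<1/160$, this covers the rooted trees of [Adk10].

We write $X_v$ for the genome at $v$, $d$ for the tree metric, and $[u,v]$ for a path. The *median* of three nodes is the node common to the three paths between them. We say that $T$ is *uncrowded* if every ball of radius $10K$ contains at most $N^{1/30}$ nodes. If all edges have length at least $fN$ for a fixed $f$, then $T$ is uncrowded for large $N$.

Place the adjacencies of the root in *slots* $1,\dots,N$. Each unit of length in $T$ is a *step*. A step chooses an ordered pair of distinct slots uniformly and performs the inversion on their adjacencies. Of the two new adjacencies, the one containing the lowest-numbered end goes to the first slot, and the other goes to the second. The pairs chosen by different steps are independent.

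A set of steps, or of other switches, is thus a multigraph on the slots. The *nullity* $\beta$ of a graph is its number of edges, minus its number of vertices, plus its number of components.

For perfect matchings $X,Y$, let $\delta(X,Y)$ be $N$ minus the number of alternating cycles of $X\cup Y$, where a common edge counts as a cycle. This is the least number of switches turning $X$ into $Y$ [YAF05, BMS06]. So $\delta$ is a metric, and $|X\setminus Y|/2\le\delta(X,Y)\le|X\setminus Y|$.

Logarithms are natural, and $n$ is large. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$\rho(j)=\max(1/j,\;j/N).$$

## 3 Reconstruction Theorems

Theorem 1 is proved in Sections 4–7, and Theorem 2 and Corollary 3 in Section 8.

**Theorem 1.** *There are a constant $C$ and a randomized polynomial time algorithm, whose only input is the leaf genomes, with the following property. Suppose that $N\ge C\log^3n$, or that $N\ge C\log n$ and $T$ is uncrowded. If every internal edge has length at least $k$, the algorithm returns $T$ except with probability*
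$$O\!\left(n^{-2}+n(\log n)^8\,(C\rho(k))^k\right).$$
*If $k\ge C\log n$, the failure probability is $O(n^{-2})$.*

**Theorem 2.** *Let $2\le k\le N/640$. For every algorithm there is a tree with edge lengths in $[k,K]$ on which it succeeds with probability at most*
$$\exp\!\left(-cn\max\{(c/k)^k,\ (ck/N)^{10k}\}\right).$$
*The tree is uncrowded if $N\ge C$.*

We say that a condition *suffices* if our algorithm succeeds with probability $1-o(1)$ on all trees satisfying it. It *fails* if every algorithm succeeds with probability $o(1)$ on some such tree.

**Corollary 3.** *Fix $0<\epsilon<1$.*

1. *Let $N\ge C\log^3n$. A minimum edge length of $(1+\epsilon)\log n/\log\log n$ suffices, and one of $(1-\epsilon)\log n/\log\log n$ fails.*
2. *Let all edges have length at least $fN$, for a fixed $f$. Then $N\ge C\log n/(f\log(1/f))$ suffices. If $f<1/640$, then $N=c\log n/(f\log(1/f))$ fails.*
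3. *Let the edge lengths instead be independent Poisson variables with means in $[fN,N/200]$, as in the Nadeau–Taylor model [NT84]. Suppose that $N\ge C\log^3n$, or that $f$ is a fixed constant, small enough in terms of $\epsilon$. Then $fN\ge(1+\epsilon)\log n$ suffices, and $fN\le(1-\epsilon)\log n$ fails.*

*Remark.* Theorem 1 does not cover crowded trees with fewer than $C\log^3n$ genes. We have not optimized the constant $1/160$ or the exponent of the running time, which is large.

## 4 Estimating the True Evolutionary Distance

In Sections 4–7 we assume $N\ge C\log n$ for a large enough $C$.

**Lemma 1.** *Let $Y$ arise from $X$ by $t$ switches with graph $G$. Each cycle of $X\cup Y$ stays within the slots of one component of $G$, and $t-2\beta(G)\le\delta(X,Y)\le t$.*

*Proof.* The set of ends held by a component never changes, which gives the first claim. There are $t-\beta(G)$ switches that join two components of the graph of earlier switches. Each acts on two different cycles and merges them, so it raises $\delta$ by one. Every other switch changes $\delta$ by at most one. □

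We record learning errors by marks. A *mark* is a slot together with a color in $\{1,2,3,4\}$. For a graph with marks, let $\beta^*$ be the nullity after adding a new vertex, the *hub*, joined by one edge to the slot of each mark.

Let $\gamma=e^2/8<1$. Fix $C_0$ such that $\sum_{v\ge1}\gamma^vv^j\le(C_0j)^j$ for all $j\ge1$, and set
$$B=4C_0,\qquad m=\lceil e^2B\rceil\,\lceil13\log n\rceil .$$

A *pattern* consists of a nonempty set $V$ of slots, $a$ steps with a prescribed unordered pair in $V$ for each, and $h$ marks in $V$. Its *weight* is $\binom N2^{-a}(Bh/N)^h$, with $0^0=1$. The next lemma is proved in the appendix.

**Lemma 2.** *Fix a set of steps with multipliers that are at least $1$ and sum to at most $N/8$. Consider patterns using only these steps, and multiply the weight of each by the multipliers of its steps.*

1. *Fix a set $S$ of slots and integers $w,h$ with $j=|S|+h-w\ge1$. The patterns with $V\supseteq S$, $|V|-a=w$ and $h$ marks have total weight at most $(C_0j/N)^j\,8^w(4eB)^h$.*
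2. *The patterns with $\beta^*=j\ge1$ in which every slot has degree at least two, counting marks, have total weight at most $(C\rho(j))^j$.*

All multipliers are $1$ except in Section 6.

**Lemma 3.** *With probability $1-O(n^{-2})$, all nodes $u,v$ satisfy*
$$\big|\min(\delta(X_u,X_v),16K)-\min(d(u,v),16K)\big|\le m .$$

*Proof.* Suppose $d(u,v)\le N/8$, and let $j=\lceil4\log n\rceil$. A graph of nullity at least $j$ has a subgraph of nullity $j$ and minimum degree at least two. By Lemma 2, the steps of $[u,v]$ contain such a subgraph with probability at most $(C\rho(j))^j\le n^{-4}$. Now apply Lemma 1.

Suppose $d(u,v)>N/8$. The law of $\delta(X_u,X_v)$ does not depend on the root genome, and the inversion chain is reversible. So we may evolve from $u$ to $v$. Consider the last $\lfloor N/8\rfloor$ steps.

Since $1-e^{-1/4}>0.22$, the bounded differences inequality shows that they touch at least $0.21N$ slots, except with probability $e^{-cN}$. A given adjacency can be created by at most one pair of slots. So each step creates an adjacency of $X_u$ with conditional probability at most $2/(N-1)$. Except with probability $e^{-cN}$, at most $N/200$ of these steps do so. Then $|X_v\setminus X_u|\ge N/5$, and $\delta(X_u,X_v)\ge16K$.

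A union bound over pairs finishes the proof. □

## 5 Learning Ancestral Adjacencies

### 5.1 Merging three genomes

The procedure $\mathrm{Merge}(Y_1,Y_2,Y_3)$ takes three perfect matchings. While some pair $\{p,q\}$ belongs to at least two of them, it outputs that pair and deletes $p,q$ from all three. If the third contained $\{p,p'\}$ and $\{q,q'\}$ instead, it receives the edge $\{p',q'\}$. When no shared pair is left, the remaining ends are paired by a fixed rule and output.

**Lemma 4.** *Let $X_1,X_2,X_3$ arise from $X$ by three sequences of switches, with combined graph $G$. Suppose $Y_i$ contains the adjacency of $X_i$ in every slot that has no mark of color $i$. If a component $Q$ of $G$ is a tree with at most one mark, then Merge outputs every adjacency of $X$ in $Q$.*

*Proof.* Let $A$ be the set of ends held by $Q$, and let $Z_i$ be the restriction of $X_i$ to $A$. Form the incidence graph $H$ between the adjacencies of $X$ in $A$ and the cycles of length at least four in $X\cup Z_i$, for $i=1,2,3$.

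The graph $H$ is a forest. To see this, note that along a cycle of $H$, consecutive alternating cycles have different colors. By Lemma 1 we could replace each by a nonempty path of switches of its color. The result would be a closed walk in the tree $Q$ that never backtracks.

We maintain two properties as ends are deleted from $A$.

- The graph $H$ is a forest.
- Each $Z_i$ is contained in the current $Y_i$, with at most one exception in total. The exception is a *hidden* edge of some $Z_i$, both of whose ends are matched outside $A$ in $Y_i$.

Both hold initially. Outputting a pair disjoint from $A$ can only change the outside partners of the hidden edge, or reveal that edge.

Suppose the output pair meets $A$. One of the two matchings containing it has no hidden edge, so the pair lies inside $A$ and belongs to two of the $Z_i$. It belongs to $X$, because otherwise the adjacencies of $X$ at its two ends would lie on a four-cycle of $H$. Delete it from the $Z_i$ by the rule of Merge. This only removes vertices from $H$, and it leaves at most one hidden edge.

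If two or more adjacencies remain in $A$, then two of them have degree at most one in $H$. Each of these belongs to two of the $Z_i$, and at least one is not hidden. If one adjacency remains, it belongs to all three $Z_i$. In both cases Merge has a shared pair, so it continues until $A$ is empty. □

### 5.2 Derivations

Regard $T$ as a continuous tree. For $v\ne x$, let $\mathrm{Far}(v,x)$ be the set of points strictly closer to $x$ than to $v$. It is the component containing $x$ when the midpoint of $[v,x]$ is removed.

**Definition 1.** A *tripod* consists of an internal node $x$, its *center*, and three nodes in different directions from $x$, its *feet*. Its *legs* are the paths from $x$ to the feet. Its *far sets* are the sets $\mathrm{Far}(x,y)$ for the feet $y$ that are not leaves. Its *territory* is the union of its legs and far sets. It *faces away* from $v$ if $d(v,y)>d(x,y)$ for every foot $y$, and $d(v,y)>d(v,x)$ for every foot that is not a leaf.

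**Lemma 5.** *If a tripod with center $x$ faces away from $v$, its territory lies in $\mathrm{Far}(v,x)$, and its far sets miss $[v,x]$.*

*Proof.* The connected set $\mathrm{Far}(v,x)$ contains the feet, and hence the legs. The complement of a far set $\mathrm{Far}(x,y)$ is connected and contains $v$ and $x$, so it contains $[v,x]$. Thus $\mathrm{Far}(x,y)$ is a connected set that contains $y$ and avoids the midpoint of $[v,x]$. It therefore lies in $\mathrm{Far}(v,x)$. □

Our algorithm chooses its merges adaptively. We analyze at once all the choices it might make.

**Definition 2.** A *scheme of width $M$* is a set of $O(n^{10})$ *items*, arranged in levels and chosen independently of the genomes. An item is either a leaf, which is its own center, or has a tripod and a *menu*. The legs of the tripod have length at most $4.5K$. The menu lists at most $M$ triples of items of lower level. The members of each triple are centered at the three feet and face away from the center. By convention a leaf faces away from every other node.

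A *derivation* $D$ of an item chooses a triple from its menu, and recursively a derivation of each member.

We define an estimate $Y(D)$ and a set $W(D)$ of suspect slots. For a leaf $x$, let $Y(D)=X_x$ and $W(D)=\emptyset$.

If $D$ has center $x$ and faces away from $v$, define a marked graph $L(v,D)$ as follows. Take the steps of $[v,x]$, omit those that lie on a leg of $D$ and touch $W(D)$, and mark every slot of $W(D)$.

If $D$ has center $x$ and inputs $D_1,D_2,D_3$, let
$$Y(D)=\mathrm{Merge}(Y(D_1),Y(D_2),Y(D_3)).$$
Form the union of the graphs $L(x,D_i)$, with marks of color $i$ in the $i$th. Let $U(D)$ be the set of slots whose component has a cycle or at least two marks. If $|U(D)|\le m$, put $W(D)=U(D)$. Otherwise $D$ *overflows*, and we put $W(D)=\emptyset$.

By Lemma 5 and induction, $U(D)$ depends only on the pairs chosen by the steps in the territory of $D$.

**Lemma 6.** *Suppose that no derivation overflows, and let $D$ have center $x$. Then $Y(D)$ contains the adjacency of $X_x$ in every slot outside $W(D)$. If $D$ faces away from $v$, the switches of $L(v,D)$ can be applied to $X_v$, and the result agrees with $X_x$ outside $W(D)$.*

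*Proof.* Consider the second claim. The steps of $[v,x]$ that lie on a leg of $D$ form a final segment of $[v,x]$. By Lemma 5 they are outside the far sets of $D$, so none was omitted from the graph defining $U(D)$. Each therefore has both slots or neither slot in $W(D)$. Omitting those inside $W(D)$ does not affect the other slots.

The first claim follows by induction from the second claim and Lemma 4. □

### 5.3 The location of the errors

Let $C_1=256e^2B^2C_0$, and assume from now on that $N\ge2C_1\max(M^3,m)$.

**Lemma 7.** *Fix an item with a tripod and a set $S$ of $r$ slots, where $1\le r\le m$. Fix a set $F$ of steps, none contained in a far set of the item, and prescribe an unordered pair for each. Consider the event that the steps of $F$ take these pairs and that some derivation $D$ of the item has both of the following properties:*

- *$S\subseteq U(D)$;*
- *no step of $F$ on a leg of the item touches $U(D)$.*

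*This event has probability at most $\binom N2^{-|F|}M(Br/N)^r$.*

*Proof.* We first note a consequence of the lemma. Suppose it holds for an item with center $x$ that faces away from $v$. By Lemma 5 we may take $F$ to be any set of steps of $[v,x]$. So a pattern with marks is contained in $L(v,D)$, for some derivation $D$, with probability at most $M$ times its weight. For a pattern without marks, the weight itself is a bound.

Now take several items whose paths and territories use disjoint sets of steps, and give each its own color. Independence gives
$$\Pr\Big[\text{a given pattern lies in }\bigcup_iL(v_i,D_i)\text{ for some derivations }D_i\Big]\le M^{q}\cdot\text{weight},\tag{1}$$
where $q$ is the number of colors among the marks of the pattern.

We prove the lemma by induction on the level. Fix a triple of the menu, and suppose the event holds for a derivation using it. In each component that meets $S$, take a spanning tree together with either one further edge or two marks. If $w$ components contribute marks, then $0\le w\le r$. We obtain a pattern with $V\supseteq S$, $|V|-a=w$ and $h=2w$.

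The steps of this pattern touch $U(D)$, so they are not in $F$. The territories of the three inputs lie in the far sets, so they contain no step of $F$ either. The pairs of $F$ therefore contribute an independent factor $\binom N2^{-|F|}$.

Apply (1) to the inputs, and apply Lemma 2 with $j=r+w\le2r$. The remaining factor, summed over the patterns, is at most
$$\Big(\frac{Br}{2N}\Big)^r\Big(1+M^3\sum_{w\ge1}\Big(\frac{C_1r}N\Big)^w\Big)\le\Big(\frac{Br}{2N}\Big)^r(1+r)\le\Big(\frac{Br}N\Big)^r .$$
Summing over the menu gives the factor $M$. □

**Corollary 4.** *With probability $1-O(Mn^{-3})$, no derivation in the scheme overflows.*

*Proof.* Take $F=\emptyset$ and $r=\lceil13\log n\rceil$. If a derivation of an item overflows, the event of Lemma 7 holds for at least $\binom mr$ sets $S$. By Markov's inequality, this has probability at most
$$\binom Nr\binom mr^{-1}M(Br/N)^r\le M(eBr/m)^r\le Mn^{-13}.$$
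Sum over the items. □

## 6 Four-Point Method

Given matchings $Y_1,\dots,Y_4$, the four-point method returns the split $ij|i'j'$ that minimizes $\delta(Y_i,Y_j)+\delta(Y_{i'},Y_{j'})$. We count a tie as an error.

**Lemma 8.** *Let $u_1=u_2$ and $u_3=u_4$ be nodes at distance $\ell$, where $1\le\ell\le K$. Fix four items, the $i$th having center $x_i$ and facing away from $u_i$. Suppose the paths $[u_i,x_i]$ have length at most $4.5K$ and leave $[u_1,u_3]$ by four different edges. The probability that nothing overflows, but the four-point method errs on some derivations $D_i$ of these items, is at most $M^4(C_2\rho(\ell))^\ell$. Here $C_2$ is an absolute constant.*

*Proof.* Write $Y_i=Y(D_i)$. By Lemma 6, we can reach $Y_i$ from $X_{u_i}$ by the switches of $L(u_i,D_i)$, followed by switches inside $W(D_i)$. Choose the latter to create the missing edges of $Y_i$ one at a time. Each fills a slot that is never used again, so they form a forest. Let $t_i$ be the total number of switches.

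Let $G_{13}$ be the graph of the resulting sequence from $Y_1$ to $Y_3$, and define $G_{24}$ likewise. Their intersection is the graph $G_0$ of the middle path. By Lemma 1,
$$\delta(Y_1,Y_2)+\delta(Y_3,Y_4)\le\sum t_i,$$
$$\delta(Y_1,Y_3)+\delta(Y_2,Y_4)\ge\sum t_i+2\ell-2\beta(G_{13})-2\beta(G_{24}).$$

Let $G$ be the marked graph $G_0\cup\bigcup_iL(u_i,D_i)$. An error in favor of $13|24$ implies
$$\ell\le\beta(G_{13})+\beta(G_{24})\le\beta(G_0)+\beta(G_{13}\cup G_{24})\le\beta(G_0)+\beta^*(G).$$
The second inequality is the supermodularity of nullity. For the third, extend each forest to a tree on $W(D_i)$, replace that tree by a star with a new center, and identify the new centers. None of these operations lowers the nullity.

Put $b=\min(\beta(G_0),\lfloor\ell/2\rfloor)$ and $j=\ell-b$. Then $b\le j\le\beta^*(G)$. Start with a subgraph of $G_0$ of nullity $b$, add steps and marks of $G$ until $\beta^*=j$, and repeatedly remove slots of degree at most one. We obtain a pattern as in part 2 of Lemma 2, with at least $b$ middle steps.

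Give each middle step the multiplier $K/\ell$. The multipliers sum to at most $19K\le N/8$. The middle steps are independent of the rest, so (1) and Lemma 2 bound the probability by
$$M^4\sum_{b\le\ell/2}(\ell/K)^b\,(C\rho(\ell-b))^{\ell-b}\le M^4(C\rho(\ell))^\ell .$$
The split $14|23$ is treated in the same way. □

## 7 The Algorithm

The algorithm first learns a genome at every node, without knowing the topology. It then answers quartet queries, and uses them to insert the leaves one at a time.

Let $\Delta=3m$ and $\sigma=15\Delta$. Both are as small a fraction of $K$ as we need. For two learned genomes put $\hat d=\min(\delta,16K)$. On the events of Lemma 3 and Corollary 4, $\hat d$ is within $\Delta$ of $\min(d,16K)$, where $d$ is the distance between the centers.

### 7.1 Names and strain

A *name* is a $3\times3$ array of leaves. Its *center* is the median of its first column. A constant array stands for a leaf and has no feet. The *feet* of any other name are the medians of its rows.

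An ordered triple of names with distinct top left entries *produces* the name whose $i$th row is the first column of the $i$th member.

The *strain* from a node $v$ of a name with center $x$ is the least $\zeta\ge0$ such that
$$\begin{aligned}
d(v,x)&\le4K+\zeta,\\
d(v,y)&\ge d(x,y)+K-\zeta&&\text{for every foot }y,\\
d(v,y)&\ge d(v,x)+K-\zeta&&\text{for every foot $y$ that is not a leaf.}
\end{aligned}$$
The strain of a triple is the largest strain of a member from the median of the three centers.

A *plan* is a leaf, or a name together with a triple producing it and plans for the members.

**Lemma 9.** *Suppose all triples in a plan have strain at most $K/3$. For every non-leaf name in it, the center and feet form a tripod with legs at most $4.5K$. The members of its triple are centered at the feet and face away from the center.*

*Proof.* We use induction, adding the claim that the top left entry lies in the territory. The feet are the members' centers $x_1,x_2,x_3$ by construction. Let $v$ be their median. The bound on the strain gives $d(v,x_i)\le4.5K$ and shows that the members face away from $v$.

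In particular $v\ne x_i$ for a non-leaf member. If a leaf member had $x_i=v$, another member would be the same leaf, which is excluded. So the $x_i$ lie in three different directions from $v$. By Lemma 5, the members' top left entries lie in these same directions, and in the new territory. Their median, which is the center of the new name, is therefore $v$. □

Let $R=\lceil\log_2n\rceil+1$.

**Lemma 10.** *Every node $x$ is the center of a plan of height at most $R$ in which all strains are zero. If $x$ is internal and $3K<d(v,x)\le4K$ for a node $v$, the name at the top can also be chosen to have strain zero from $v$.*

*Proof.* To continue a walk *lightly* is to enter, at each node, the forward branch with fewer leaves. The walk stops at a leaf, or at the first node where its length exceeds $3K$.

We prove the second claim first. Let $p^-,p,x$ be the last three nodes of $[v,x]$, and let $z(v,x)$ be the number of leaves beyond the edge $p^-p$. Start three walks at $x$. Two use the edges that avoid $p$. The third goes to $p$ and then to the neighbor of $p$ other than $p^-$ and $x$. Continue all three lightly, and take their endpoints as feet.

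Each leg shares at most one edge with $[v,x]$. So $d(v,y)\ge d(v,x)+d(x,y)-2K$ for each foot $y$, and the strain from $v$ is zero.

A walk ending at an internal node $y$ has length in $(3K,4K]$, and hence at least four edges. Its second to last edge was chosen lightly, so $z(x,y)\le z(v,x)/2$. Recursion gives a plan of height at most $\log_2n$.

For the first claim, with $x$ internal, walk lightly in all three directions from $x$ and apply the second claim at the internal endpoints. □

### 7.2 Learning all the ancestors

If $N<C\log^3n$, where $C$ is the constant of Theorem 1, all *tolls* are zero. Otherwise each toll is an independent copy of
$$3\sigma(\Gamma+1-J),\qquad\Gamma=\lceil30\log_2n\rceil,\qquad\Pr[J\ge i]=2^{-i}\quad(i=0,1,\dots).$$
There are $R$ rounds, and in each round every triple of names has its own toll.

For the analysis we define *true costs*. In every round, including round $0$, the leaves cost zero. The cost of a triple is
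$$\max\{\text{its strain, the costs of its members in the previous round}\}+\text{its toll}.$$
The cost of a non-leaf name is the least cost of a triple producing it. It is infinite if there is no such triple, and in round $0$. True costs depend only on $T$ and the tolls.

The algorithm runs the same recursion with estimated strains. It always keeps the leaves. In each round it does the following.

1. Form the triples of names kept in the previous round. Discard those in which two centers have $\hat d>10K$.
2. Estimate each strain from $\hat d$. For the median $v$ of $x_1,x_2,x_3$, use the identity
$$d(v,z)=\max_{i<j}\tfrac12\big(d(z,x_i)+d(z,x_j)-d(x_i,x_j)\big).$$
3. For each name produced, choose a triple of least estimated cost. Keep the name if that cost is at most $K/4$.
4. For each kept name, store the members' three genomes at its feet, and their Merge at its center.

Suppose the stored genomes come from derivations in a scheme, and the events of Lemma 3 and Corollary 4 hold. Then all distances used in step 2 are below $16K$. So strains are estimated to within $3\Delta\le\sigma$. No triple of strain at most $K/3$ is discarded.

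The tolls make near ties rare. The next lemma is proved in the appendix.

**Lemma 11.** *Add independent random tolls of the above form to finitely many fixed numbers. Except with probability $2^{-M}$, at most $M$ of the sums are within $2\sigma$ of the smallest.*

When tolls are used, set $M=\lceil12\log_2n\rceil$. Including those in Section 7.3, there are $O(n^{28})$ tolls and $O(n^{10})$ minimizations of true costs. Apply Lemma 11 to each minimization, conditionally on the earlier tolls. With probability $1-O(n^{-2})$:

- every toll lies in $[3\sigma,\Xi]$, where $\Xi=3\sigma(\Gamma+1)$;
- every finite minimum has at most $M$ candidates within $2\sigma$ of it.

We fix such tolls. Since $N\ge C\log^3n$, we have $(R+1)\Xi\le K/4-\sigma$.

When the tolls are zero, set $M=\lceil N^{0.3}\rceil$. In both cases $M=O(\log n)$ and $N\ge2C_1M^3$.

**Lemma 12.** *There is a scheme of width $M$ such that, on the events of Lemma 3 and Corollary 4, the following hold. The genome of every kept name is $Y(D)$ for a derivation $D$ with the same center and feet. Every name at the top of a plan from Lemma 10 is kept in round $R$.*

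*Proof.* In both cases we use induction on the round, so we may assume that strains are estimated to within $\sigma$.

*Case 1: the tolls are zero.* At each level, take as items the leaves and all tripods with legs at most $4.5K$. List in each menu every triple from the previous level that Definition 2 allows. A triple is determined by at most nine nodes within distance $9K$ of the center. Since $T$ is uncrowded, the width is at most $M$.

The triple chosen for a kept name has strain at most $K/4+\sigma\le K/3$, so it is in the menu by Lemma 9. The names in a plan with zero strains have estimated cost at most $\sigma$, so they are kept.

*Case 2: tolls are used.* The items of a round are the names of true cost at most $K/4+\sigma$. The menu of a name lists the triples producing it whose true cost is at most $K/4+\sigma$ and within $2\sigma$ of the minimum. By Lemma 9 and our choice of tolls, this is a scheme of width $M$.

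We claim that every name of true cost at most $K/4-\sigma$ is kept, and that the cost of every kept name is estimated to within $\sigma$. Assume this for the previous round. Costs are combined by a maximum, so every triple examined has its cost estimated to within $\sigma$.

Every triple of true cost at most $K/4+\sigma$ is examined. Indeed, its toll is at least $3\sigma$, so its members cost at most $K/4-2\sigma$ and were kept.

A kept name has true cost at most $K/4+\sigma$. So the best triple was examined for every kept name, and for every name of true cost at most $K/4-\sigma$. This proves the claim. It also shows that the triple chosen for a kept name is in its menu.

Finally, the names from Lemma 10 have true cost at most $R\,\Xi\le K/4-\sigma$. □

### 7.3 Quartet queries

From now on we use the names kept in round $R$. Their centers include all nodes of $T$.

We first estimate the distance from a center $z$ to the path between leaves $a,b$. Join two kept names $p,q$ if $\hat d(p,q)\le K+\Delta$, and give this link the value
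$$\min\{14K,\ \tfrac12(\hat d(z,p)+\hat d(z,q)-\hat d(p,q))\}.$$
This is within $1.5\Delta$ of $\min(14K,d(z,[p,q]))$. That is clear if $d(z,p),d(z,q)\le16K$, and otherwise both quantities equal $14K$.

Let $\hat h(z;a,b)$ be the maximum, over walks from $a$ to $b$, of the least value of a link on the walk. This is a bottleneck path computation. The tree paths along any walk cover $[a,b]$, and one walk follows $[a,b]$ exactly. Hence
$$\big|\hat h(z;a,b)-\min(14K,d(z,[a,b]))\big|\le1.5\Delta.\tag{2}$$
The same estimate applies when $z$ is a foot.

Let $a_1,\dots,a_4$ be distinct leaves. Let $u_i$ be the node where the path from $a_i$ meets the subtree spanned by the other three, and let $\ell$ be the length of the middle path. A query has two stages.

**Coarse stage.** For each split $ab|a'b'$, compute $\min_z(\hat h(z;a,b)+\hat h(z;a',b'))$. By (2), this is at most $3\Delta$ for a false split. For the true split it is at least $\min(\ell,14K)-3\Delta$. If some value exceeds $3\Delta$, return that split, which is correct. Otherwise $\ell\le6\Delta$.

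**Fine stage.** For each $i$, the candidates are the leaf $a_i$ and the non-leaf names. The true cost of a candidate with center $x$ is
$$\max\{\text{its strain from }u_i,\ \ d(x,[u_i,a_i]),\ \ \text{its cost in round }R\}+\text{a fresh toll}.$$

Estimate $d(u_i,z)$ by the largest of the six values $\hat h(z;a_j,a_{j'})$. The largest of the six true distances is the distance from $z$ to the farther end of the middle path. So the error is at most $\ell+1.5\Delta\le7.5\Delta$, apart from truncation at $14K$. Discard the candidates whose center has an estimate above $5K$. Truncation does not affect the others.

Estimate the second term of the cost by (2) and the identity $d(x,[u_i,a_i])=\max_{j\ne i}d(x,[a_i,a_j])$. The first two terms are then known to within $\sigma$.

For each $i$, choose a kept candidate of least estimated cost. Apply the four-point method to the four stored genomes.

**Lemma 13.** *Fix a query. The probability that the events of Lemma 3 and Corollary 4 hold and the answer is wrong is zero if $\ell>6\Delta$. Otherwise it is at most $M^8(C_2\rho(\ell))^\ell$.*

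*Proof.* Only the fine stage can err. Walk from $u_i$ toward $a_i$, stopping at $a_i$ or at the first node beyond distance $3K$. By Lemmas 10 and 12, this node is the center of a kept candidate for which the first two terms of the cost are zero. This candidate is not discarded.

With tolls, its true cost is at most $(R+1)\Xi\le K/4-\sigma$. So the candidate of least true cost is examined, and the chosen one is within $2\sigma$ of it. The choice therefore lies in a list of at most $M$ items that does not depend on the genomes.

Without tolls, the chosen candidate has estimated cost at most $\sigma$. It is $a_i$, or a tripod with feet within $9K$ of $u_i$. Since $T$ is uncrowded, there are again at most $M$ possibilities.

In both cases the first two terms of the chosen cost are at most $K/3$. So the candidate faces away from $u_i$ and is centered within $4.5K$ of it. If it is not a leaf, the strain inequalities give
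$$d(u_i,x)\ge2K/3>d(x,[u_i,a_i]).$$
Hence $[u_i,x]$ starts toward $a_i$. Now apply Lemma 8 to the at most $M^4$ possible quadruples. □

### 7.4 Building the tree

**Proof of Theorem 1.** Insert the leaves in a fixed order. At each internal node of the current tree, query the new leaf together with the first leaf in each of the three directions. Correct answers all point toward the edge on which the new leaf attaches. The algorithm runs in polynomial time, since there are only $n^9$ names.

Until an error occurs, the queries are determined by $T$. So it is enough to take a union bound over this fixed list of at most $n^2$ queries. If $k>6\Delta$, Lemma 13 allows no error, and the second claim of the theorem follows.

In general, the middle path of a query runs from the queried node to the point of attachment. It has length at least $k$. It has length at least $2k$ unless the queried node is an endpoint of the edge of attachment, which happens in at most $2n$ queries.

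Let $q=(2C_2\rho(k))^k$. We may assume $nq\le1$, and then $k\ge2C_2$. Both $(C_2/\ell)^\ell$ and $(C_2\ell/N)^\ell$ decrease for $k\le\ell\le6\Delta$. Lemma 13 therefore bounds the error of each query by $M^8q$, and by $M^8q^2$ when $\ell\ge2k$. The failure probability is at most
$$O(n^{-2})+M^8(2nq+n^2q^2)=O\big(n^{-2}+n(\log n)^8q\big).\qquad\blacksquare$$

## 8 Lower Bounds

A *gadget* is a rooted tree on three leaves $a,b,c$, each at distance $t$ from the root. Either $a,b$ or $b,c$ share their first $k$ steps.

Take a caterpillar with edges of length $\lfloor K\rfloor$, and attach gadgets at $\lfloor n/3\rfloor$ of its leaves, so that there are $n$ leaves in all. We will have $t-k\ge K/4$. A ball of radius $10K$ then contains a bounded number of nodes, so the tree is uncrowded for large $N$.

Choose the shapes of the gadgets by independent fair coins, and reveal the whole history of the caterpillar. The gadgets are then independent. Suppose the two laws $P_0,P_1$ of the observations in each gadget have *overlap* $\sum\min(P_0,P_1)\ge\omega$. Then any algorithm succeeds with probability at most
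$$(1-\omega/2)^{\lfloor n/3\rfloor}.\tag{3}$$
Revealing more information can only lower the overlap.

Let $Z$ denote the shared steps. Let $O_a,O_b$ be the observations at two leaves that share them. They are independent and identically distributed given $Z$. Put
$$\iota=\log\frac{\Pr(O_a,O_b)}{\Pr(O_a)\Pr(O_b)} .$$

**Lemma 14.** *For every $\lambda$, the overlap is at least $\exp(-\lambda-2\,\mathbf E(\iota-\lambda)^+)$.*

*Proof.* Let $Q$ be the law of the Markov chain $O_a,O_b,O_c$ in which both consecutive pairs have the law of two leaves sharing $Z$. On the support of $Q$ we have $P_0/Q=e^{-\iota_{bc}}$ and $P_1/Q=e^{-\iota_{ab}}$. So the overlap is at least $\mathbf E_Q\exp(-\max(\iota_{ab},\iota_{bc}))$. Apply Jensen's inequality. □

### 8.1 Parallel inversions

Inversions do not commute, so a genome carries some information about the order in which they occurred. We choose $t$ so that it carries little about which came first.

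**Lemma 15.** *For some $t$ with $K/4+k\le t\le K$, the overlap is at least $(c/k)^k$.*

*Proof.* At each leaf we observe $O=(\mathcal E,Y)$. Here $Y$ is the genome, and $\mathcal E$ is the multiset of unordered pairs chosen by the $t$ steps above the leaf.

Let $\psi(t)$ be the conditional entropy $H(Y\mid\mathcal E)$. The new adjacencies of a step are assigned to its slots by a fair coin, so by symmetry $\psi$ does not depend on the starting genome or its slots.

A component of $\mathcal E$ with $s$ slots allows at most $(2s)^s\le e^{s^2}$ matchings. By counting paths, the component of a given slot has expected size at most $\sum_j(2t/(N-1))^j\le2$. Hence $\psi(t)\le2N$ for $t\le K$.

By the Markov property, $I(Z;Y\mid\mathcal E)=\psi(t)-\psi(t-k)$. Let $q=\lfloor K/k\rfloor\ge4$, and sum this identity over $t=jk$ with $\lceil q/2\rceil<j\le q$. The sum is at most $2N$. So for one such $t$,
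$$I(Z;Y\mid\mathcal E)\le6N/q=O(k),\qquad t-k\ge K/4 .$$
Fix this $t$. By Bayes' rule,
$$\iota=-\log\Pr(Z)+\log\Pr(Z\mid O_a)+\log\Pr(Z\mid O_b)-\log\Pr(Z\mid O_a,O_b).$$
The first term is at most $2k\log N$.

For the second and third terms, let $\mu_i$ be the multiplicity in $\mathcal E$ of the $i$th pair of $Z$. Given $\mathcal E$, the order of the steps is uniform. So
$$\log\Pr(Z\mid O)\le-k\log(t-k)+\sum_{i\le k}\log\mu_i+\eta,\qquad\eta=\log\frac{\Pr(Z\mid\mathcal E,Y)}{\Pr(Z\mid\mathcal E)} .$$
We have $\mathbf E\log\mu_i\le\mathbf E(\mu_i-1)\le1$. Also $\mathbf E\eta=I(Z;Y\mid\mathcal E)$ and $\mathbf Ee^{-\eta}\le1$, so $\mathbf E\eta^+=O(k)$.

For the last term, let $\kappa$ be the number of distinct pairs common to $\mathcal E_a$ and $\mathcal E_b$. Then $\mathbf E(\kappa-k)^+\le t^2/\binom N2\le1$. Given $O_a$ and $O_b$, the variable $Z$ has at most $(2\kappa)^k$ possible values. Therefore
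$$-\log\Pr(Z\mid O_a,O_b)=k\log(2\kappa)+\eta'\le k\log(2k)+(\kappa-k)^++\eta',$$
where $\mathbf Ee^{\eta'}\le1$, and so $\mathbf E(\eta')^+\le1$.

Since $N/(t-k)\le640$, these bounds give $\mathbf E(\iota-k\log k)^+=O(k)$. Apply Lemma 14. □

### 8.2 Reused breakpoints

**Lemma 16.** *For $t=\lfloor K\rfloor$, the overlap is at least $(ck/N)^{10k}$.*

*Proof.* Fix $k$ slots, and restrict the walk to each leaf as follows.

- The first $k$ steps are uniform within these slots.
- Each of the next $k-1$ steps chooses a uniform ordered pair of these slots that are not yet *frozen*, and freezes the first slot of the pair.
- The remaining steps are unrestricted.

The freezing phase has $k!(k-1)!\ge(ck^2)^{k-1}$ equally likely histories. A gadget has at most $5k$ restricted steps. So for either shape, the true law is at least $(ck/N)^{10k}$ times the restricted law. It remains to show that the restricted laws have overlap at least $c^k$.

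Let $O$ be the genome at the end of the freezing phase. The later steps act in the same way under both shapes, so they can only raise the overlap. The genome $O$ is an arrangement of $k$ blocks, and has at most $2^{k-1}(k-1)!$ values.

Given $Z$ and $O$, there are at most $k!$ possibilities for the sequence of frozen adjacencies. This sequence determines each step up to the order of its two slots. Hence $\Pr(O\mid Z)\le2^{k-1}/(k-1)!$, and the same bound holds for $\Pr(O_b\mid O_a)$. It follows that $\mathbf Ee^\iota\le4^k$. Apply Lemma 14 with $\lambda=k\log4$. □

**Proof of Theorem 2.** Use the better of Lemmas 15 and 16 in (3). ∎

**Proof of Corollary 3.** In part 1, for $k=(1\pm\epsilon)\log n/\log\log n$ we have $\rho(k)=1/k$ and $k\log k=(1\pm\epsilon+o(1))\log n$. Apply the two theorems.

In part 2 the tree is uncrowded, and $\rho(fN)=f$ for large $n$. If $f$ is below a suitable absolute constant, then $Cf\le\sqrt f$, and the first bound of Theorem 1 applies. For larger $f$ use its second bound. The negative claim follows from the term $(ck/N)^{10k}$ in Theorem 2.

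In part 3, suppose $fN\ge(1+\epsilon)\log n$. By Poisson tail bounds, with probability $1-o(1)$ all lengths lie in $[c_\epsilon fN,K]$, for some $0<c_\epsilon<1$. Condition on the lengths. If $f$ is fixed, the tree is uncrowded. Apply Theorem 1 with $k=\lfloor c_\epsilon\log n\rfloor$. In both cases $\rho(k)$ is small enough that $(C\rho(k))^k\le n^{-2}$.

Suppose instead that $fN\le(1-\epsilon)\log n$. Use the trees above, with mean $fN$ on every edge. The shared edge of a gadget receives no inversion with probability $e^{-fN}\ge n^{\epsilon-1}$, and in that case the two shapes have the same law. Apply (3). ∎

## 9 Related Work

The closest work is that of Adkins [Adk10]. From it we take the model and the plan of combining learned adjacencies with the four-point method. That plan goes back to Mossel [Mos04], Daskalakis, Mossel and Roch [DMR11], and Mihaescu, Hill and Rao [MHR08], who studied independent characters. Mossel, Roch and Sly [MRS10] extended it to longer edges over large alphabets. The analysis of general trees in [DMR11] assumes that edge lengths lie on a grid coarse enough for estimates to be rounded exactly. We make no such assumption, and use menus and tolls instead.

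Mossel and Steel [MS04] showed that the number of characters needed in the random cluster model is of order $f^{-1}\log n$, below its phase transition. That model has independent characters and no parallel evolution. Part 3 of Corollary 3 is an analogue for gene orders, with the leading constant.

The relation between rearrangement distance and a random graph of events is due to Berestycki and Durrett [BD06], and Lemma 1 is a form of it. Shrinking an adjacency shared by two of three genomes is a standard reduction for the median problem [XS08]. Alekseyev and Pevzner [AP09] use related reductions to reconstruct ancestors, and Jamshidpey and Sankoff [JS13] study the median of randomly evolved genomes.

The tolls and Lemma 11 adapt the random shifts used for graph decomposition [LS93, MPX13]. The condition of facing away is modeled on Nielsen's cancellation condition for free groups. The entropy increments in Lemma 15 are a familiar tool for random walks on groups [KV83].

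## Appendix: Technical Lemmas

### A.1 Counting patterns

*Proof of Lemma 2.* For part 1, fix $v=|V|$ and let $r=|S|$. We bound three factors.

- The number of sets $V$ is at most $N^{v-r}v^r/v!\le e^v(v/N)^{r-v}$.
- The steps, with their pairs and multipliers, contribute at most $\frac{(N/8)^a}{a!}(v/N)^{2a}\le e^v8^{-a}(v/N)^a$. Here we used $v^a/a!\le e^v$.
- The marks contribute at most $\binom{4v}h(Bh/N)^h\le(4eBv/N)^h$.

Since $a=v-w$, the product is $\gamma^v(v/N)^j\,8^w(4eB)^h$. Summing over $v$ proves part 1. The same sum is at most $C\,8^w(4eB)^h$ when $j=0$.

For part 2, add the hub and split the pattern into components. All marks lie in the component of the hub, so the weight is the product of the weights of the components.

A component without marks and of nullity $b\ge1$ has $w=1-b$. By the calculation above with $S=\emptyset$, such components have total weight at most $C^b(j/N)^{b-1}$.

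If there are marks and the component of the hub has nullity $b$, then $b=h-w$. The degree condition gives $2a+h\ge2v$, so $h\le2b$ and $w\le b$. Summing part 1 over $h$, such components have total weight at most $(Cj/N)^b$.

Suppose there are $i$ components without marks. They are unordered, and there are at most $2^j$ ways to distribute the nullity. Since $1/i!\le e^jj^{-i}$, the total weight is at most
$$\sum_{i=0}^j\frac{C^j}{i!}\Big(\frac jN\Big)^{j-i}\le(C\rho(j))^j.\qquad\square$$

### A.2 Near ties

*Proof of Lemma 11.* We may assume there are more than $M$ numbers. Start every sum at its value for $J=0$. Repeatedly take the largest unfinished sum and toss a fair coin. On heads, subtract $3\sigma$ from it. On tails, declare it finished. This generates the tolls with the correct law.

Pause when exactly $M$ sums are unfinished. Each of them is then at most every finished sum. Except with probability $2^{-M}$, one of them receives heads on its next toss. In that case all the sums finished before the pause exceed the final minimum by at least $3\sigma$. □
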